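# Error Laws for Linear and Quadratic Support Vector Machines on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This article measures how far squared-slack support vector machines fall short of the minimum error rate on two Gaussian classes, in the limit of many training examples. I will prove that the linear machine errs at most $1+e^2/2$ times as often as the best linear classifier, and that this constant is sharp. I will prove that the quadratic machine is within a dimension-free factor of the Bayes error. For equally likely, well-separated classes its worst factor is exactly $e$. I will then show that this loss can be removed. Changing the intercept by an explicit function of the two support vector counts makes the ratio to the Bayes error tend to one, uniformly in the dimension, the means and the covariances.

**Keywords:** support vector machine, squared hinge loss, eigenlocus, extreme point, class membership statistic, Bayes' risk, Chernoff parameter, Gaussian quadratic form.

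## 1 Introduction

Reeves (2016) studies support vector machines (SVMs) with a squared slack penalty, under the names *linear* and *quadratic eigenlocus transforms*. She reports from simulations that the second-order polynomial kernel learns the optimal boundary between any two Gaussian distributions. She also writes the decision rule as a centered projection plus a *class membership statistic*, and she credits this statistic with balancing the risks. When her sums are normalized to averages, the statistic is
$$\frac{l_1-l_2}{l_1+l_2},$$
where $l_1$ and $l_2$ count the support vectors, or *extreme points*, of the two classes.

This article asks two questions about these objects. By what factor can the error rate of the machine exceed the minimum? And is this the right function of the two counts?

The answers, which concern the large-sample limit of the machines, are as follows.

1. For all Gaussian classes and all priors, the linear machine has less than $1+e^2/2\approx4.69$ times the error of the best linear classifier. No smaller constant works.
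2. For all Gaussian classes and all priors, the quadratic machine has at most an absolute constant times the Bayes error.
3. For equal priors and growing separation, the worst limiting ratio of the quadratic machine's error to the Bayes error is $e$. In particular, the machine is not always optimal.
4. In the same limit the ratio tends to $1$ if the class membership statistic is replaced by
$$\frac{2\,l_1l_2}{(l_1+l_2)^2}\,\ln\frac{l_1}{l_2}.$$

I first review what is known about these questions.

## 2 Unresolved Problems for Support Vector Machines

### 2.1 The Fixed Kernel Problem

SVMs approach the Bayes error when their function class can approximate the unrestricted minimizer of the loss (Zhang, 2004; Bartlett et al., 2006). Quadratic polynomials contain the Gaussian log-likelihood ratio $\Lambda$. However, they do not contain the unrestricted minimizer $\tanh(\Lambda/2)$, so this theory does not decide the matter.

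Over a fixed class, the minimizer of a convex loss can be very poor (Long and Servedio, 2010; Ben-David et al., 2012). Write OPT for the error of the best halfspace. With isotropic log-concave features and arbitrary labels, Frei et al. (2021) obtain error $\tilde O(\sqrt{\mathrm{OPT}})$. Diakonikolas et al. (2020) show that a constant multiple of OPT is out of reach for convex losses in that setting. Here each *class* is Gaussian, and I obtain constant factors and sharp values.

### 2.2 The Intercept Problem

It is known that the SVM intercept is biased when the classes have unequal spreads. Nakayama et al. (2017) correct it using estimated covariance traces, and they prove that the error tends to zero as the dimension grows. Liao and Couillet (2019) compute the error of least-squares SVMs on high-dimensional Gaussian mixtures. For universal kernels, Steinwart (2003) relates the total number of support vectors to the amount of label noise.

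I know of no earlier result that gives the sharp factors above, or that recovers the Bayes error from the split of the support vectors between the classes.

## 3 Theory of Squared-Slack Classification

Class $\omega_i$ has prior $\pi_i>0$ and nondegenerate law $P_i=N(\mu_i,\Sigma_i)$ on $\mathbb R^d$, with density $p_i$ and expectation $E_i$. A discriminant function $f$ has error rate
$$\mathfrak R(f)=\pi_1P_1(f\le0)+\pi_2P_2(f>0).$$
The Bayes error is $B=\mathfrak R(\Lambda)$, where $\Lambda=\ln(\pi_1p_1/\pi_2p_2)$. The letters $c,C$ denote positive absolute constants that may change from line to line. The standard normal distribution function is $\Phi$.

### 3.1 The Large-Sample Machine

Given $N$ independent examples with labels $y_j=\pm1$, the machine minimizes
$$\tfrac12\|\kappa\|^2+\tfrac{C_0}2\sum_j\xi_j^2\quad\text{subject to}\quad y_jf(x_j)\ge1-\xi_j,\qquad f(x)=\langle k_x,\kappa\rangle+\kappa_0 .$$
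With the linear kernel, $f$ ranges over affine functions. With the kernel $(x^Tx'+1)^2$, it ranges over polynomials of degree at most two.

Fix $C_0$, divide by $C_0N/2$, and let $N\to\infty$. The objective converges almost surely to
$$J(f)=\pi_1E_1(1-f)_+^2+\pi_2E_2(1+f)_+^2 .$$
The integrand has second derivative at least $2\min(\pi_1p_1,\pi_2p_2)$ in $f$. So $J$ is strongly convex in the coefficients of $f$, and the trained machine converges to its unique minimizer, by the convexity lemma (Pollard, 1991).

From now on $f$ denotes this minimizer. The support vectors are the examples with positive slack, so their limiting proportions are
$$l_1=\pi_1P_1(f<1),\qquad l_2=\pi_2P_2(f>-1).$$

### 3.2 Equilibrium Equations

For every $g$ in the function class, stationarity gives
$$\pi_1E_1[(1-f)_+\,g]=\pi_2E_2[(1+f)_+\,g].\tag{1}$$
Taking $g=1$ and $g=f$ yields
$$m:=\pi_1E_1(1-f)_+=\pi_2E_2(1+f)_+,\qquad \mathfrak R(f)\le J(f)=2m .\tag{2}$$
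Hence the average of $f$ over the support vectors is $(l_1-l_2)/(l_1+l_2)$. Define the *corrected rule*
$$f^\sharp=f-\frac{l_1-l_2}{l_1+l_2}+\frac{2l_1l_2}{(l_1+l_2)^2}\ln\frac{l_1}{l_2}.\tag{3}$$

### 3.3 Class Separation

For $P_1\ne P_2$, the *Chernoff parameter* $\theta\in(0,1)$ minimizes $Z=\int p_1^{1-\theta}p_2^{\theta}$ (Chernoff, 1952). Put $\theta'=1-\theta$, and let $P_*$ be the Gaussian law with density $p_1^{\theta'}p_2^\theta/Z$. For equal priors,
$$dP_1=Ze^{\theta\Lambda}dP_*,\qquad dP_2=Ze^{-\theta'\Lambda}dP_*,\qquad E_*\Lambda=0 .\tag{4}$$

I call the standard deviation $\sigma$ of $\Lambda$ under $P_*$ the *separation*. For equal covariances it is the Mahalanobis distance. Section 10.1 shows that $\sigma\to\infty$ is equivalent to $B\to0$ whenever one covariance matrix is bounded by a fixed multiple of the other.

Three functions of $\theta$ will appear. With $s=\theta'/\theta$,
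$$b(\theta)=s-\frac1s-2\ln s,\qquad \rho(\theta)=\theta'e^{\theta b(\theta)}+\theta e^{-\theta'b(\theta)},\qquad k(\theta)=e^2\,\theta^{2\theta}\,\theta'^{\,2\theta'} .\tag{5}$$
Note that $\rho(1/2)=1$, while $\rho\to e$ and $k\to e^2$ as $\theta\to0$.

## 4 Tail Methods

Call a nonconstant polynomial $g$ of degree at most two in a nondegenerate Gaussian vector a *Gaussian quadratic*. It has no atoms. Its standardized fourth moment is bounded by an absolute constant, so Hölder's inequality and the Paley–Zygmund inequality give
$$P\big(g\le Eg-c\,\mathrm{sd}(g)\big)\ge c .\tag{6}$$

Suppose that $t<Eg$ and $P(g\le t)>0$. By (6), this holds whenever $P(g\le t)$ is positive and small. There is then a unique $\lambda>0$ such that $g$ has mean $t$ under the law tilted by $e^{-\lambda g}$. The tilted law is again Gaussian.

Call $\lambda$ the *rate* at $t$. Call the tilted standard deviation $v$ of $Y=\lambda(g-t)$ the *width*. Define the *profile*
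$$H(s)=\frac{P(g\le t+s/\lambda)}{P(g\le t)}=\frac{V(s)}{V(0)},\qquad V(s)=E[e^Y;\,Y\le s],$$
where the expectation is under the tilted law. The tilting method is that of Bahadur and Rao (1960). What I need is an estimate that is uniform over all Gaussian quadratics.

### Tail Lemma

*We have $V(0)\ge c/(1+v)$. For all real $s$:*

- **(a)** $H(s)\le C(1+|s|)e^s$;
- **(b)** $H(s)\le Ce^{v^2/2}e^{s/2}$;
- **(c)** $H(s)e^{-s}\to1$ *uniformly as* $(1+|s|)/v\to0$.

### Proof

Diagonalize to write $Y=\sum_j[a_j(X_j^2-1)+b_jX_j]$, with independent standard normal $X_j$. Since $Ee^Y<\infty$, all $a_j<1/2$. The $j$th term contributes
$$\int_0^1\frac{2a_j^2z^2u}{1-2a_juz}\,du+\frac{b_j^2z^2}{2(1-2a_jz)}$$
to the logarithm of $M(z)=Ee^{zY}$. Thus
$$\ln M(z)=\frac{z^2}2\int\frac{\nu(dx)}{1-xz},\tag{7}$$
where $\nu$ is a positive measure of mass $v^2$ on the convex hull of $0$ and the $2a_j$. On its support, $x<1$ and $|x|\le\sqrt2\,v$.

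**A smoothed profile.** Let $U(s)=E[e^Y(s-Y)_+]$ and $\Psi(s)=e^{-s}U(s)$. Then $U$ is convex, $U'=V$, and Fourier inversion gives
$$\Psi(s)=\frac1{2\pi i}\int_{i\mathbb R}\frac{M(z)e^{-zs}}{(1-z)^2}\,dz .$$
Move the contour onto the two segments $\{re^{\pm2\pi i/3}:0\le r\le\frac12\}$, continued vertically. The singularities of (7) are real and nonzero. Also,
$$\operatorname{Re}\frac{z^2}{1-xz}=\frac{\operatorname{Re}z^2-x|z|^2\operatorname{Re}z}{|1-xz|^2}$$
is negative on the distant connecting segments, so $|M|\le1$ there. The move is therefore valid.

On the new contour put $r=\min(|z|,\frac12)$. Then $\operatorname{Re}z=-r/2$ and $\operatorname{Re}z^2\le-|z|^2/2$. The last display is therefore at most
$$-\frac{r^2(1-xr)}{2(1+|x|r)^2}\le-\frac{r^2}{9(1+2vr)} .$$
It follows that $|M(z)|\le2e^{-vr/36}$. For $|s|\le v/36$ the vertical parts contribute $O(e^{-v/144})$. On the segments, $|e^{-zs}-1|\le r|s|e^{r|s|/2}$. Hence, for $v\ge1$,
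$$|\Psi(s)-\Psi(0)|\le C(1+|s|)/v^2\qquad(|s|\le v/36).\tag{8}$$

**A lower bound.** Let $X'$ be an independent copy of $X$, and evaluate $Y/v$ at $X\cos\phi+X'\sin\phi$. The result is a trigonometric polynomial of degree two in $\phi$, so its maximal derivative has bounded second moment.

By (6) and Markov's inequality, with probability at least $c$ this polynomial passes from below $-c$ to above $c$ on $[0,\pi/2]$, with derivative at most $C$. On that event it spends time at least $c\delta$ in $[-\delta,\delta]$, for small $\delta$. Taking expectations gives $P(|Y|\le\delta v)\ge c\delta$.

Consequently $\int_{-2\delta v}^{2\delta v}\Psi\ge c\delta$ once $\delta v\ge1$. By (8), this integral is at most $4\delta v\Psi(0)+C\delta^2$. Fixing a small $\delta$ gives $\Psi(0)\ge c/v$ for all large $v$.

**Conclusion.** For large $v$ and $|s|\le v/36$ we now have
$$U(s)=\Psi(0)e^s\big(1+O((1+|s|)/v)\big).$$
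Difference quotients of the convex function $U$ give (c), and they give $V(0)\ge c/v$. For bounded $v$, (6) and Chebyshev's inequality give $V(0)\ge c$.

When $v$ is large and $1+|s|\le v/36$, (a) follows from $V(s)\le U(s+1)$. Otherwise it follows from $V(s)\le e^s$. Finally, (7) gives $V(s)\le e^{s/2}M(\frac12)\le e^{s/2+v^2/4}$, which proves (b). ∎

## 5 Error Rates of Linear Classification Systems

### Problem Formulation

Let $f$ be the linear machine, with arbitrary priors. The problem is to compare $\mathfrak R(f)$ with $\mathrm{OPT}=\inf\{\mathfrak R(g):g\text{ affine}\}$.

### The Solution

The two sets of support vectors, weighted by their slacks, have a common center. This is the population form of the convex hull picture of SVM duality (Bennett and Bredensteiner, 2000). Every halfspace must give that center to one class, and it then pays for the center in the other class.

### 5.1 The Common Center

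If $f$ is constant, (1) forces $\mu_1=\mu_2$. Then $\mathfrak R(f)=\min(\pi_1,\pi_2)\le2\,\mathrm{OPT}$. So assume that $f$ is nonconstant.

Put $S_1=1-f$ and $S_2=1+f$. Under $P_i$ write $S_i=s_i(u_i-\zeta)$, with $s_i>0$ and $\zeta$ standard normal. By (1), the point $z=\pi_iE_i[(S_i)_+X]/m$ does not depend on $i$. Gaussian integration by parts shows that its Mahalanobis distance from $\mu_i$ is
$$a_i=\Phi(u_i)/E(u_i-\zeta)_+ .$$
Every halfspace containing $z$ has $P_i$-probability at least $\Phi(-a_i)$. Therefore
$$\mathrm{OPT}\ge\min(D_1,D_2),\qquad D_i=\pi_i\Phi(-a_i).\tag{9}$$

Define $q_i$ by $2q_i=S_i(z)=E_i(S_i)_+^2/E_i(S_i)_+$. Then $q_1+q_2=1$ and $D_i=\pi_iP_i(S_i\ge2q_i)$. I claim that
$$m\le e^2q_iD_i .\tag{10}$$

This is the comparison argument of Pinelis (1998). The convex function $\gamma\mapsto\pi_iE_i(1+\gamma(S_i-2q_i))_+^2$ is stationary at $\gamma=1/(2q_i)$, where it equals $m/(2q_i)$. Gaussian tails are log-concave, so for some $h>0$ we have $\pi_iP_i(S_i\ge2q_i+y)\le D_ie^{-hy}$ for all real $y$. The value at $\gamma=h/2$ is therefore at most $e^2D_i/2$. This proves (10).

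### 5.2 The Upper Bound

Write $\varepsilon_i=\pi_iP_i(S_i\ge1)$, so that $\mathfrak R(f)=\varepsilon_1+\varepsilon_2$. By symmetry assume $q_2\le\frac12$. Then $\varepsilon_2\le D_2$, and Markov's inequality gives $\varepsilon_1<m$. By (10),
$$\mathfrak R(f)<(1+e^2/2)D_2 .$$

It remains to compare with $D_1$. Let $S$ be Gaussian with mean at most $1$. Reflection about $1$ shows that $E\psi(S)\ge2\psi(1)P(S\ge1)$ for convex $\psi\ge0$. Since $E_2S_2<2q_2\le1$, the choice $\psi(s)=s_+^2$ gives $\varepsilon_2\le q_2m$.

Suppose first that $u_1\le5/2$, and put $\eta=E_1S_1$. If $\eta\le1$, the choice $\psi(s)=s_+$ gives $\varepsilon_1\le m/2$. If $\eta>1$, use $m\ge\pi_1\eta$ and the bound $\Phi(x)\le\frac12+\frac25x$ for $x\ge0$:
$$\frac{\varepsilon_1}m\le\frac{\Phi(u_1(1-1/\eta))}{\eta}\le\frac1\eta\Big(\frac32-\frac1\eta\Big)\le\frac9{16}.$$
In both cases (10) gives
$$\mathfrak R(f)\le e^2q_1\big(\tfrac{25}{16}-q_1\big)D_1\le e^2\big(\tfrac{25}{32}\big)^2D_1<4.52\,D_1 .$$

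Suppose next that $u_1>5/2$. Then $a_1<1/u_1<2/5$, so $D_1>0.34\,\pi_1$. The Cauchy–Schwarz inequality gives $m\le2q_1\pi_1$, so $\varepsilon_2\le2q_1q_2\pi_1\le\pi_1/2$. Hence $\mathfrak R(f)\le\frac32\pi_1<4.42\,D_1$.

### 5.3 Sharpness

Take $d=1$. Choose $u_1,u_2$ and $q_1=1-q_2\in(\frac12,1)$ freely, and set $s_i=2q_i/(u_i+a_i)$. Define the classes by $1-X=s_1(u_1-\zeta)$ and $1+X=s_2(u_2-\zeta)$. Choose the priors so that $\pi_1E_1(1-X)_+=\pi_2E_2(1+X)_+$. Then $f(x)=x$ satisfies (1), so it is the machine.

Let $u_1\to+\infty$ and $u_2\to-\infty$. Class $\omega_1$ concentrates at $z=1-2q_1<0$. The slack $S_2$, conditioned to be positive, becomes exponential with mean $q_2$. Therefore
$$\mathfrak R(f)/m\to\frac1{2q_1}+\frac{e^{-1/q_2}}{q_2}.$$
A threshold at $z-\delta$ has error asymptotic to $m\,e^{-2+\delta/q_2}/q_2$. As $\delta\downarrow0$ and $q_1\downarrow\frac12$, the ratio tends to $1+e^2/2$. I have proved the following theorem.

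## Linear Error Rate Theorem

*For any two nondegenerate Gaussian classes, in any dimension and with any priors, the linear machine satisfies*
$$\mathfrak R(f)<(1+e^2/2)\,\mathrm{OPT}.$$
*The constant cannot be lowered, even in dimension one.*

## 6 Error Rates of Quadratic Classification Systems

### Problem Formulation

From here on $f$ is the quadratic machine. The problem is to compare $\mathfrak R(f)$ and $\mathfrak R(f^\sharp)$ with $B$. The difficulty is that $f$ has no closed form and need not be a function of $\Lambda$.

### The Solution

I will work only with the two one-dimensional laws of $f$. Affine functions of $\Lambda$ bound the minimum of $J$ from above. The Tail Lemma and the Neyman–Pearson inequality bound it from below. The two bounds meet, and their case of equality identifies both laws.

### 6.1 A Dimension-Free Bound

Every polynomial $g$ of degree at most two in a Gaussian vector satisfies
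$$\inf_{w>0}E(1-g/w)_+^2\le C\,P(g\le0).$$
If $P(g\le0)=0$, let $w\to0$. If $Eg\le0$, let $w\to\infty$ and use (6). Otherwise take $w=1/\lambda$ and integrate (a).

Apply this to $\Lambda$ under $P_1$ and to $-\Lambda$ under $P_2$. The function $g=(2\Lambda-w_1+w_2)/(w_1+w_2)$ satisfies
$$J(g)\le4\pi_1E_1(1-\Lambda/w_1)_+^2+4\pi_2E_2(1+\Lambda/w_2)_+^2 .$$
Thus, for all priors,
$$B\le\mathfrak R(f)\le J(f)\le CB .\tag{11}$$

### 6.2 Assumptions

In the rest of Section 6 and in Sections 7–9, I consider a sequence of Gaussian pairs with equal priors and $\sigma\to\infty$. The dimension may vary. I suppress the index of the sequence.

It suffices to prove each conclusion along a subsequence of an arbitrary subsequence, so I pass to subsequences freely. Exchanging the classes if necessary, I assume that $\theta\le\frac12$ and $\theta\to\theta_0$.

By (4) and (6), $1/Z=E_*e^{-\theta'\Lambda}\ge ce^{c\sigma}$. Also $1/Z=E_*e^{\theta\Lambda}$, which is bounded by (7) if $\theta\sigma\le\frac12$. So eventually
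$$B\le Z\le Ce^{-c\sigma},\qquad\theta\sigma>\tfrac12 .\tag{12}$$
In particular $J(f)\to0$, so $f$ is nonconstant.

Define the normalized tails
$$F(t)=\pi_1P_1(f\le t)/B,\qquad G(t)=\pi_2P_2(f>t)/B,$$
and define $F_\Lambda,G_\Lambda$ in the same way from $\Lambda$. Then
$$\frac{J(f)}B=2\int_{-\infty}^1(1-t)F(t)\,dt+2\int_{-1}^\infty(1+t)G(t)\,dt .\tag{13}$$
The Neyman–Pearson inequality states that, for all $s$ and $t$,
$$F(t)+e^sG(t)\ge F_\Lambda(s)+e^sG_\Lambda(s).\tag{14}$$

Put $\hat\theta=l_1/(l_1+l_2)=F(1)/(F(1)+G(-1))$. Equation (3) says that $f^\sharp=f-\hat t$, where
$$\hat t=-\hat\theta(1-\hat\theta)\,b(\hat\theta)=2\hat\theta-1+2\hat\theta(1-\hat\theta)\ln\frac{1-\hat\theta}{\hat\theta}.\tag{15}$$

### 6.3 The Split of Bayes' Error

At the point $0$, the variable $\Lambda$ under $P_1$ has rate $\theta$ and width $\theta\sigma$. The variable $-\Lambda$ under $P_2$ has rate $\theta'$ and width $\theta'\sigma$.

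Let $G_\Lambda(0)\to g_0$, so that $F_\Lambda(0)\to1-g_0$. By (c), $G_\Lambda(s)\to g_0e^{-(1-\theta_0)s}$. Since $dF_\Lambda=-e^s\,dG_\Lambda$, for $s>0$ we get
$$F_\Lambda(0)-F_\Lambda(-s)\to g_0(1-\theta_0)\int_{-s}^0e^{\theta_0t}\,dt .$$
The left side is at most $1$ for every $s$. So $\theta_0=0$ forces $g_0=0$. If $\theta_0>0$, then by (c) the left side also tends to $(1-g_0)(1-e^{-\theta_0s})$. In both cases
$$G_\Lambda(0)\to\theta_0,\qquad F_\Lambda(0)\to1-\theta_0 .\tag{16}$$

## 7 The Balance of Tails I

Suppose that $\theta_0>0$. In this section I write $\theta,\theta'$ for the limiting values.

### 7.1 A Constraint on the Tails

By (16) and (c), $F_\Lambda(s)\to\theta'e^{\theta s}$ and $G_\Lambda(s)\to\theta e^{-\theta's}$. So the right side of (14) tends to $e^{\theta s}$.

Suppose that $\limsup F(t)\le x$ and $\limsup G(t)\le y$, where $t$ may vary along the sequence. Optimizing over $s$ in (14) gives
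$$(x/\theta')^{\theta'}(y/\theta)^\theta\ge1 .\tag{17}$$
By (11), I may assume that $F(0)\to x$ and $G(0)\to y$. These limits satisfy (17), so they are positive.

### 7.2 Both Tails Are Exponential

Since $B\to0$, the Tail Lemma applies at $0$ to $f$ under $P_1$ and to $-f$ under $P_2$. Let the rates be $\lambda_1,\lambda_2$ and the widths $v_1,v_2$. Put $\lambda=\lambda_1+\lambda_2$, and let $\lambda_1/\lambda\to\vartheta$.

Insert the bounds (a) at $t=s/\lambda$ into (17). This shows that $(1+|s|)e^{(\vartheta-\theta)s}$ is bounded away from zero on $\mathbb R$. Hence $\vartheta=\theta$.

If $v_1$ stayed bounded, I could use (b) for $F$ instead. Then $(1+|s|)e^{-\theta\theta's/2}$ would be bounded away from zero, which is false. So $v_1\to\infty$, and likewise $v_2\to\infty$. By (c),
$$F(s/\lambda)\to xe^{\theta s},\qquad G(s/\lambda)\to ye^{-\theta's}.$$

If $\lambda\to0$ or $\lambda\to\infty$, Fatou's lemma makes (13) diverge, contrary to (11). So I may assume $\lambda\to w\in(0,\infty)$. Fatou's lemma then gives
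$$\liminf\frac{J(f)}B\ge I(x,y,w):=\frac{2xe^{\theta w}}{(\theta w)^2}+\frac{2ye^{\theta'w}}{(\theta'w)^2}.$$

### 7.3 The Point of Equilibrium

Apply the arithmetic–geometric mean inequality with weights $\theta',\theta$, and use (17):
$$I(x,y,w)\ge\frac{2e^{2\theta\theta'w}}{w^2\,\theta^{2\theta'}\,\theta'^{\,2\theta}}\ge2k(\theta).$$
Equality requires equality in (17), $w=1/(\theta\theta')$, and the two terms of $I$ to be in the ratio $\theta':\theta$. These conditions have the single solution
$$w=\frac1{\theta\theta'},\qquad x=\frac{k}{\theta'}e^{-1/\theta'}=\theta'e^{\theta b},\qquad y=\frac k\theta e^{-1/\theta}=\theta e^{-\theta'b},$$
with $b$ and $k$ as in (5).

The competitor $(\Lambda-b)/w$ has exactly these limiting tails. By (a) and dominated convergence, its value of $J/B$ tends to $2k$. Since $f$ minimizes $J$, the limits $x,y,w$ for $f$ must be this solution. Thus
$$F(t)\to\theta'e^{\theta b+t/\theta'},\qquad G(t)\to\theta e^{-\theta'b-t/\theta},\qquad m/B\to k(\theta).\tag{18}$$
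The convergence is locally uniform, by monotonicity.

At $t=0$, (18) gives $\mathfrak R(f)/B\to\rho(\theta)$. It also gives $F(1)\to k/\theta'$ and $G(-1)\to k/\theta$, so $\hat\theta\to\theta$. Therefore $\hat t\to-\theta\theta'b$, and
$$\mathfrak R(f^\sharp)/B=F(\hat t)+G(\hat t)\to\theta'+\theta=1 .$$

## 8 The Balance of Tails II

Suppose now that $\theta\to0$. The tail of class $\omega_2$ is then much steeper than that of class $\omega_1$, and the latter need not be exponential.

### 8.1 The Limiting Profile

Along a subsequence, $F_\Lambda(s/\theta)\to H(s)$ for a continuous nondecreasing function $H$ with $H(-\infty)=0$, $H(0)=1$ and $H(\infty)=\infty$. If $\theta\sigma\to\infty$, this follows from (c) and (16), with $H(s)=e^s$.

If $\theta\sigma$ stays bounded, diagonalize $Y=\theta\Lambda$ under $P_*$. Since $Ee^Y=1/Z\to\infty$, (7) forces the largest $a_j$ to tend to $\frac12$. Along a subsequence $Y$ therefore converges in law to $Y_\infty=(X+\beta)^2/2+W$, where $X$ is standard normal, $\beta$ is a constant, and $W$ is independent of $X$. This limit has no atoms, and $H(s)$ is proportional to $E[e^{Y_\infty};Y_\infty\le s]$.

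The law of $(X+\beta)^2/2$, weighted by $e^y$, has density proportional to $y^{-1/2}\cosh(\beta\sqrt{2y})$ on $y>0$. Expanding the cosh shows that this is $y_+^{-1/2}$ convolved with a positive measure. Hence
$$H(s)=\int(s+x)_+^{1/2}\,\nu_0(dx)\tag{19}$$
for a nonzero positive measure $\nu_0$. In particular $H(\infty)=\infty$.

### 8.2 The Tail of Class $\omega_1$

Put
$$J_0(w)=2\int_{-\infty}^1(1-t)H(w(1+t))\,dt,\qquad J_0(0)=J_0(\infty)=\infty .$$
Take the competitor $\theta\Lambda/w-1$. By (a) and dominated convergence, its first term in (13) tends to $J_0(w)$. Its second term is at most $C(\theta/w)^2$. Therefore
$$\limsup J(f)/B\le\inf J_0<\infty .\tag{20}$$

For the lower bound, choose $t_*$ with $G(t_*)=\theta^{-1/2}$. By (12), $B\theta^{-1/2}\to0$, so $t_*$ exists and the Tail Lemma applies to $-f$ under $P_2$ at $-t_*$. Let $\lambda$ be the rate and $v$ the width.

Since $(1+t_*)_+^2G(t_*)\le J(f)/B\le C$, we have $\limsup t_*\le-1$. Let $\theta\lambda\to w\in[0,\infty]$.

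By (14) and (a), with $x=\lambda(t-t_*)$,
$$F(t)\ge F_\Lambda(s/\theta)-e^{s/\theta}G(t)\ge F_\Lambda(s/\theta)-C\theta^{-1/2}(1+|x|)e^{s/\theta-x}.\tag{21}$$
The function $(1+|x|)e^{-x}$ is decreasing. So the last term tends to zero whenever $s<\liminf\theta x$, and in particular whenever $s<w(1+t)$. Thus $\liminf F(t)\ge H(w(1+t))$ for $t\ne-1$.

Fatou's lemma and (20) now show that $w$ minimizes $J_0$, so $0<w<\infty$. They also show that the first term of (13) tends to $J_0(w)$, and that the second tends to zero. By Scheffé's lemma,
$$F(t)\to F_\infty(t):=H(w(1+t))\tag{22}$$
in $L^1((1-t)\,dt)$ on $(-\infty,1)$. By monotonicity, (22) also holds for each $t<1$.

Since $G(0)$ is at most the second term of (13),
$$\mathfrak R(f)/B\to F_\infty(0),\qquad F_\infty(-1)=1 .\tag{23}$$
If $\theta\sigma\to\infty$, then $J_0(w)=2e^{2w}/w^2$, so $w=1$. In that case $\mathfrak R(f)/B\to e$ and $m/B\to e^2$.

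Next, $F(1)$ is bounded. Indeed, the rate of $f$ under $P_1$ at $0$ is bounded, since otherwise (a) would give $F(-1)\to0$ along a subsequence. Then (a) bounds $F(1)$.

So both expressions $m/B=\int_{-\infty}^1F$ and $m/B=J(f)/2B$ pass to the limit:
$$m/B\to m_0:=\int_{-\infty}^1F_\infty(t)\,dt=\int_{-\infty}^1(1-t)F_\infty(t)\,dt .\tag{24}$$
Among functions with values in $[0,F_\infty(1)]$ and integral $m_0$, the last integral is minimized only by a step function. The minimum is $m_0^2/(2F_\infty(1))$. Since $F_\infty$ is continuous,
$$m_0<2F_\infty(1)\le2\liminf F(1).\tag{25}$$

### 8.3 The Tail of Class $\omega_2$

I first claim that $\liminf\theta v^2>0$. Otherwise, use (b) in place of (a) in (21), along a subsequence with $\theta v^2\to0$. This gives $F_\infty(t)\ge H(w(1+t)/2)$. Hence $H(s)\ge H(s/2)$ for all $s<0$. Iterating gives $H(s)\ge1$ for all $s<0$, which is false.

Since $\lambda\sim w/\theta$, it follows that $\lambda^{1/4}=o(v)$. By (c),
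$$G(t)\sim\theta^{-1/2}e^{-\lambda(t-t_*)}\quad\text{uniformly for }|t-t_*|\le\lambda^{-3/4}.\tag{26}$$

By (2) and (24), $\int_{-1}^\infty G\to m_0\in(0,\infty)$. If $t_*\le-1$ along a subsequence, (a) would make this integral tend to zero. If $t_*\ge-1+\lambda^{-3/4}$ along a subsequence, (26) would make it diverge. So eventually $t_*-\lambda^{-3/4}<-1<t_*$.

Integrate (26), and use (a) to the right of its range. The result is $G(-1)\sim m_0\lambda$. Hence $\hat\theta\sim F(1)/(m_0\lambda)\to0$, and (15) gives
$$\lambda(1+\hat t)\sim\frac{2F(1)}{m_0}\ln\lambda .$$
So $\hat t$ lies in the range of (26). By (25),
$$G(\hat t)=\lambda^{1-2F(1)/m_0+o(1)}\to0 .$$
Also $\hat t\to-1$, so $F(\hat t)\to1$. Therefore $\mathfrak R(f^\sharp)/B\to1$ in this case too.

## 9 The Factor $e$

It remains to prove that $F_\infty(0)\le e$ when $\theta\to0$ and $\theta\sigma$ stays bounded. This requires a shape property of $H$.

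### 9.1 Convexity of the Logarithmic Derivative

Let $\mathcal H$ be the class of smooth positive functions on $\mathbb R$ whose logarithmic derivative is nonincreasing and convex. It is unchanged by multiplication by exponentials. I will establish two closure properties.

**Integration.** Let $T\in\mathcal H$ be integrable at $-\infty$. Put $A(t)=\int_{-\infty}^tT$ and $h=A'/A$. Integration preserves log-concavity, so $h'\le0$. Since $T=Ah$,
$$\Big(\frac{Ah''}{h^3}\Big)'=\frac A{h^2}\Big((\ln T)'''-\frac{2h'^3}{h^3}\Big)\ge0 .$$
If $h''(t_0)<0$, this forces $h''(t)\le h''(t_0)$ for all $t\le t_0$. Then $h'(t)\to+\infty$ as $t\to-\infty$, a contradiction. So $A\in\mathcal H$. In particular $\Phi\in\mathcal H$, which is due to Sampford (1953).

**Mixing.** If $T$ is also nondecreasing, then $T+\gamma A\in\mathcal H$ for every $\gamma\ge0$. To check this at a point, rescale the variable so that $h=1$ there. Put $\alpha=-h'$, $\beta=h''$ and $u=1/(1+\gamma)$. The hypotheses on $T$ and the preceding paragraph give
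$$0\le\alpha\le1,\qquad0\le\beta\le\alpha+\alpha^2 .$$
The second derivative of $\ln A+\ln(h+\gamma)$ is
$$-\alpha+\beta u-\alpha^2u^2\le-\alpha(1-u)(1-\alpha u)\le0 .$$
The third derivative is $\chi(u)=\beta+h'''u+3\alpha\beta u^2-2\alpha^3u^3$. Here $\chi(1)=(\ln T)'''\ge0$, and
$$\chi(u)-u\chi(1)=(1-u)\big[\beta(1-3\alpha u)+2\alpha^3u(1+u)\big].$$
The bracket is affine in $\beta$ and nonnegative at $\beta=0$. At $\beta=\alpha+\alpha^2$ it equals $\alpha(1-\alpha u)(1+\alpha-2\alpha u)\ge0$. Hence $\chi(u)\ge0$.

**Application.** Suppose that a random variable has distribution function $D\in\mathcal H$. Add an independent variable that is exponential with mean $a$ with probability $\epsilon<1$, and zero otherwise. The new distribution function is $e^{-t/a}((1-\epsilon)T+\epsilon A/a)$, where $T=e^{t/a}D$. So it also lies in $\mathcal H$.

For $a>0$, the variable $a(X+\beta)^2$ is infinitely divisible, with Lévy density $e^{-y/2a}\big(\frac1{2y}+\frac{\beta^2}{4a}\big)$. This density is a mixture of exponentials. The variable is therefore a limit in law of finite sums of the variables just described (compare Bondesson, 1992). Starting from a Gaussian summand, it follows that the distribution function of every convex Gaussian quadratic is a pointwise limit of members of $\mathcal H$.

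Return to $Y=\theta\Lambda$ in Section 8.1. Since $E_*e^{-\theta'\Lambda}<\infty$, all $a_j>-\theta$. Replace the terms with $a_j<0$ by a Gaussian of the same variance. By (7) this does not change the limit law $Y_\infty$. For the resulting convex quadratic $\tilde Y$, the function $E[e^{\tilde Y};\tilde Y\le s]$ is a multiple of its distribution function under a tilted Gaussian law.

Inequalities for divided differences survive pointwise limits. Therefore $(\ln H)'$ is nonincreasing and convex where $H>0$.

### 9.2 The Sharp Inequality

Put $\varphi(u)=\ln(F_\infty(0)/F_\infty(-u))$. This function is nondecreasing and convex, with convex derivative where it is finite. By (23), the goal is $\varphi(1)\le1$. Equation (24) says that
$$R:=\int_0^\infty ue^{-\varphi(u)}du=\int_0^1ue^{-\varphi(-u)}du .\tag{27}$$

**First, $R\ge3/5$.** By (19), $F_\infty(t)=\int(t+x)_+^{1/2}\nu_1(dx)$ for a positive measure $\nu_1$. Give $x$ the probability law proportional to $x_+^{1/2}\nu_1(dx)$. The first integral in (27) equals $\frac4{15}Ex^2$.

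If $R<3/5$, then $Ex<3/2$. Jensen's inequality gives $e^{-\varphi(-u)}\ge E(1+u/x)^{1/2}\ge(1+2u/3)^{1/2}$. The second integral in (27) is then at least $\int_0^1u(1+2u/3)^{1/2}du=3/5$, a contradiction.

**Now suppose that $\varphi(1)>1$.** Let $\ell(u)=au+\gamma u^2$ match $\varphi$ in value and slope at $u=1$. Then $\gamma\ge0$ and $a>1-\gamma$. Since $\varphi'$ is convex, the interpolation remainder $\varphi-\ell$ is a nonnegative multiple of $u(u-1)^2$. Hence
$$R<r(\gamma):=\int_0^\infty ue^{-(1-\gamma)u-\gamma u^2}du,\qquad R>\int_0^1ue^ue^{-\gamma(u+u^2)}du\ge e^{-(4-e)\gamma}.\tag{28}$$
The last step is Jensen's inequality for the density $ue^u$ on $[0,1]$.

The function $r$ is log-convex, with $r(0)=1$. With $z=3/\sqrt{20}$,
$$r(\tfrac25)=\tfrac54\Big(1-\frac{z\,\Phi(-z)}{\Phi'(z)}\Big)<0.59<e^{-2(4-e)/5},\qquad r(\tfrac54)\le\tfrac12e^{1/16}<0.59 .$$
There are three cases.

- If $\gamma\le\frac25$, log-convexity gives $r(\gamma)\le e^{-(4-e)\gamma}$, contrary to (28).
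- If $\frac25\le\gamma\le\frac54$, then $R<0.59$, contrary to $R\ge\frac35$.
- If $\gamma>\frac54$, then $g=\varphi'(1)>\frac94$, and $\varphi(u)\ge(1+g(u-1))_+$ for $u\ge0$. So $R\le\frac12+\frac1{2g^2}<\frac35$, again a contradiction.

Thus $F_\infty(0)\le e$.

In the case of Section 7 we have $0\le\theta b<1$, so $\rho(\theta)<e$. The value $e$ is reached by the example in Section 10.1. The results of Sections 6–9 combine into one statement.

## Quadratic Error Rate Theorem

*There is an absolute constant $C$ such that the quadratic machine satisfies $\mathfrak R(f)\le CB$ for any two nondegenerate Gaussian classes and any priors.*

*Along any sequence of equally likely Gaussian classes, in any dimensions, with $\sigma\to\infty$, the following hold.*

1. *The support vector counts recover the Chernoff parameter:* $\dfrac{l_1}{l_1+l_2}-\theta\to0$.
2. $\limsup\mathfrak R(f)/B\le e$. *The constant $e$ is attained by a sequence in dimension one.*
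3. *If $\theta(1-\theta)\sigma\to\infty$, then $\mathfrak R(f)/B-\rho(\theta)\to0$ and $m/B-k(\theta)\to0$.*
4. *The corrected rule (3) satisfies $\mathfrak R(f^\sharp)/B\to1$.*

## 10 Design of Corrected Decision Systems

### 10.1 Comparable Covariance Matrices

Choose coordinates with $P_2=N(0,I)$ and $P_1=N(\delta,\operatorname{diag}(\tau_j))$. Let $K\ge1$.

Suppose that $\Sigma_1\preceq K\Sigma_2$. The coefficients of $\theta\Lambda$ under $P_*$ satisfy $2a_j=1-1/(\theta'+\theta\tau_j)\le1-1/K$. So (7) gives $\ln(1/Z)\le K\sigma^2/2$. Also $B\ge ZV(0)/2\ge cZ/(1+\sigma)$. Together with (12), this shows that $\sigma\to\infty$ if and only if $B\to0$. By symmetry the same holds if $\Sigma_2\preceq K\Sigma_1$.

Now suppose that both bounds hold. Direct integration gives
$$-2\ln Z=\sum_j\big[\ln(\theta'+\theta\tau_j)-\theta\ln\tau_j\big]+\sum_j\frac{\theta\theta'\delta_j^2}{\theta'+\theta\tau_j}.$$
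Each summand is concave in $\theta$. A summand of the second kind peaks at $\theta=1/(1+\sqrt{\tau_j})$. A summand of the first kind peaks where $\theta'+\theta\tau_j$ is the logarithmic mean of $1$ and $\tau_j$. That point lies between $1/(1+\sqrt{\tau_j})$ and $\frac12$. Hence
$$K^{-1/2}\le\theta'/\theta\le K^{1/2}.$$
The upper end is approached when $d=1$, $\tau_1=K$ and $\delta\to\infty$.

The factor $\rho$ increases with $s=\theta'/\theta\ge1$. To see this, note that $b$ is convex in $s$ and vanishes at $s=1$. So $\beta=\theta b=\frac b{s-1}\cdot\frac{s-1}{s+1}$ increases. Every factor in
$$\rho-1=\theta'(e^\beta-1-\beta)+\theta'\beta\cdot\frac{e^{-s\beta}-1+s\beta}{s\beta}$$
is then nonnegative and increasing.

The worst limiting ratio for a given $K$ is therefore $\rho(1/(1+\sqrt K))$. Letting $K\to\infty$ slowly gives the sequence in part 2 of the theorem.

| Largest ratio of standard deviations, $\sqrt K$ | 1 | 2 | 5 | 10 | 100 | $\to\infty$ |
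|---|---|---|---|---|---|---|
| Worst limit of $\mathfrak R(f)/B$ | 1 | 1.0014 | 1.129 | 1.472 | 2.432 | $e$ |
| Limit of $\mathfrak R(f^\sharp)/B$ | 1 | 1 | 1 | 1 | 1 | 1 |

Near $s=1$ we have $b\sim(\ln s)^3/3$, so $\rho-1\sim(\ln s)^6/72$. The loss vanishes to sixth order. This helps to explain why simulations with moderately different covariances look optimal.

### 10.2 A Calibrated Statistical Multimeter

Reeves proposes the quadratic machine as a gauge of class overlap. The theorem supplies its calibration.

The dual multipliers are $\psi_j=C_0\xi_j$, so $m$ is the large-sample limit of $\sum_j\psi_j/(2C_0N)$. When $\theta(1-\theta)\sigma\to\infty$, parts 1 and 3 give
$$B\sim\frac{m}{e^2\,\hat\theta^{2\hat\theta}(1-\hat\theta)^{2(1-\hat\theta)}},\qquad\hat\theta=\frac{l_1}{l_1+l_2}.$$
So the dual solution alone determines the Bayes error to first order. The held-out error of the uncorrected machine can overstate it by a factor approaching $e$.

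## 11 Final Remarks

I have determined two sharp constants for squared-slack machines on Gaussian classes. The linear machine loses at most $1+e^2/2$ against the best halfspace. For equally likely, well-separated classes, the quadratic machine loses at most $e$ against Bayes' rule. Asymptotically, the whole of this second loss lies in the intercept, and the two support vector counts remove it.

The limits are taken in a fixed order: first the sample size, then the separation. I have not proved finite-sample rates, and I have not determined the best value of $C$ in (11). The correction is proved only for $\sigma\to\infty$. This excludes some sequences with small Bayes error in which each class is extremely thin relative to the other in some direction.

Reeves' optimality claim thus fails in general. Her choice of statistic points in the right direction, however: the two extreme point counts contain what is needed to balance the classifier.

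## References

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31.

Bartlett, P., Jordan, M. and McAuliffe, J. (2006). Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* 101.

Ben-David, S., Loker, D., Srebro, N. and Sridharan, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss. *ICML*.

Bennett, K. and Bredensteiner, E. (2000). Duality and geometry in SVM classifiers. *ICML*.

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23.

Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS*.

Frei, S., Cao, Y. and Gu, Q. (2021). Agnostic learning of halfspaces with gradient descent via soft margins. *ICML*.

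Liao, Z. and Couillet, R. (2019). A large dimensional analysis of least squares support vector machines. *IEEE Trans. Signal Process.* 67. arXiv:1701.02967.

Long, P. and Servedio, R. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* 78.

Nakayama, Y., Yata, K. and Aoshima, M. (2017). Support vector machine and its bias correction in high-dimension, low-sample-size settings. *J. Statist. Plann. Inference* 191. arXiv:1702.08019.

Pinelis, I. (1998). Optimal tail comparison based on comparison of moments. In *High Dimensional Probability*. Birkhäuser.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7.

Reeves, D. M. (2016). Design of data-driven mathematical laws for optimal statistical classification systems. arXiv:1612.03902.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24.

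Steinwart, I. (2003). Sparseness of support vector machines. *J. Mach. Learn. Res.* 4.

Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.* 32.
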